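\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\Alg}{\textup{\texttt{Alg}}}
\newcommand{\Gap}{\textup{Gap}}
\newcommand{\bit}{\textup{bit}}

\title{Transformers with Many Teachers:\\ Tight Limits on In-context Game-playing under Pooled Pre-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers pre-trained on $N$ games played by one algorithm are known to approximate Nash equilibria in context, with a pre-training error of order $N^{-1/2}$. The case of data pooled from several algorithms was left open. This work shows that the decentralized guarantee does not extend to that case, and determines the rate that replaces it. Suppose each logged game is self-play of one of $K$ teachers, except for a fraction $\lambda$ in which teachers are paired at random. The worst-case error of maximum-likelihood pre-training is then $N^{-\Theta(1/\log(1/\lambda))}$ for two teachers, and $N^{-\Theta(\lambda^{K-1})}$ for every fixed $K\geq 3$. The upper bounds hold in all zero-sum Markov games. The lower bounds hold in one $3\times3$ game with a dominant action, for teachers that are no-regret against every opponent. The collapse at three teachers disappears when the models observe each other's actions.
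\end{abstract}

\section{Introduction}
A pre-trained transformer can adapt to a new task from its prompt alone. In reinforcement learning, this ability can be obtained by training the model to predict the actions of a learning algorithm \citep{laskin}, and \citet{lin} proved that the model then inherits the algorithm's guarantees.

\citet{shi} carried this theory to two-player zero-sum Markov games, under the name \textit{in-context game-playing} (ICGP). In their decentralized setting, each player has a separate transformer that never sees the opponent's actions. After pre-training on $N$ games of V-learning \citep{jin}, the two models match its Nash gap up to a term of order $N^{-1/2}$.

That result uses a single context algorithm, or \textit{teacher}, and its Appendix B.3 asks about data from several. For one agent, pooling is harmless, since an exact predictor behaves like a randomly chosen teacher. In a game, however, logs typically pair each teacher with itself. A predictor therefore learns to treat the opponent's behavior as evidence about its own identity. Two such predictors can drive each other to histories that almost never occur in the data. A natural remedy is to add a fraction $\lambda$ of cross-play games. This work determines how much that remedy achieves.

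$\bullet$ A horizon-free transfer inequality is proved. An event of probability $\delta$ in the data has probability at most a constant times $\delta^{\kappa/23}$ when the exact predictors play each other, where
\begin{equation}\label{eqn:kappa}
\kappa:=\begin{cases}1/\log(2/\lambda)&\text{if }K=2,\\ \lambda^{K-1}&\text{if }K\geq3.\end{cases}
\end{equation}
This gives, to our knowledge, the first ICGP guarantee for pooled data, with rate $N^{-\kappa/23}$.

$\bullet$ A matching lower bound is constructed. For every $K$ and $\lambda$, the exponent is optimal up to a factor depending only on $K$. Thus, as $\varepsilon\to0$, failure probability $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log(1/\lambda))}$ pre-training games with two teachers, and $(1/\varepsilon)^{\Theta(1/\lambda^2)}$ with three.

$\bullet$ The loss is traced to decentralization. One joint model loses nothing from pooling. Two models that observe each other's actions have exponent $\Omega(1/\log(1/\lambda))$ for every fixed $K$. In contrast, our construction for $K\geq3$ hides just one bit per player.

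Related works, including the origins of the techniques, are discussed in Appendix~\ref{subapp:related}.

\section{A Theoretical Framework for Pooled Pre-training}
\subsection{The Basic Setup of Environments}
The environments are those of \citet{shi}. A two-player zero-sum Markov game $M$ is drawn from a prior $\Lambda$. It has finite state and action spaces, a fixed initial state, and rewards in $[0,1]$. It is played for $G$ episodes of $H$ steps, and $T:=GH$. The trajectory is $D=\{(s^t,a^t,b^t,r^t):t\in[T]\}$. At time $t$, the max-player's history $h_+^t$ consists of the states so far, the past rewards, and her own past actions. The min-player's history $h_-^t$ is defined likewise.

A fixed output rule turns each player's final history into a policy, giving a pair $(\hat\mu,\hat\nu)$. For matrix games, we use empirical action frequencies. With $V_M^{\mu,\nu}$ denoting the value of one episode, the Nash gap is
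\[
\Gap=\Gap(M,D):=\max\nolimits_\mu V_M^{\mu,\hat\nu}-\min\nolimits_\nu V_M^{\hat\mu,\nu}.
\]

\subsection{Context Algorithms and Their Pairing}
There are $K\geq2$ teachers. Teacher $k$ consists of algorithms $\Alg_{+,k}(\cdot|h_+^t)$ and $\Alg_{-,k}(\cdot|h_-^t)$ for the two roles. Fix $\lambda\in(0,1/2]$. In each logged game, the max-player's teacher $k$ and the min-player's teacher $l$ are drawn independently of $M$, with probability
\[
\rho_{kl}:=\frac{1-\lambda}{K}\mathbf 1\{k=l\}+\frac{\lambda}{K^2}.
\]
The pair $(k,l)$ is not shown to the models. We write $\sP$ for the resulting law, and $\sP_\times$ for the law when $k$ and $l$ are independent and uniform. Note that $\sP\geq\lambda\sP_\times$. We also use the ratio $\omega:=\rho_{12}/\rho_{11}\in[\lambda/K,\lambda]$.

\section{Decentralized Learning}
\subsection{Supervised Pre-training Results}
\subsubsection{Basic Setups}
\textbf{Training Scheme.} Each player has a class of models $\{\Alg_\theta:\theta\in\Theta_\pm\}$, such as a class of transformers. Given $N$ independent games from $\sP$, the max-player selects
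\[
\widehat\theta_+\in\arg\max\nolimits_{\theta\in\Theta_+}\sum\nolimits_{i\in[N]}\sum\nolimits_{t\in[T]}\log\Alg_\theta(a_i^t|h_{+,i}^t),
\]
and the min-player selects $\widehat\theta_-$ in the same way. The population objectives are maximized by the \textit{exact predictors}
\[
\sigma_+(a|h_+^t):=\sP(a^t=a|h_+^t),\qquad \sigma_-(b|h_-^t):=\sP(b^t=b|h_-^t).
\]
Let $\sQ$ be the law of $(M,D)$ when $\sigma_+$ plays $\sigma_-$, and $\hQ$ the law when the two trained models play. In both cases $M\sim\Lambda$.

This is the usual next-action objective. \citet{shi} instead use augmented labels, drawn afresh from the teacher at every state. Our lower bounds have one state and hold for both objectives.

\begin{assumption}[Realizability]\label{aspt:real}
There exist $\theta_\pm^*\in\Theta_\pm$ with $\Alg_{\theta_\pm^*}=\sigma_\pm$.
\end{assumption}

\textbf{Covering Number.} Let $\gN_\pm$ be the least size of a subset of $\Theta_\pm$ such that every model agrees with some member within a factor $e^{1/(NT)}$, at all histories and actions. Put $\gN:=\gN_+\gN_-$. Such covering numbers are bounded for transformers in \citet[Appendix I]{shi}.

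\subsubsection{Theoretical Guarantees}
With one teacher, $\sQ=\sP$. With several, the density of $\sQ$ with respect to $\sP$ can be exponentially large in $T$. Nevertheless, rare events remain rare, uniformly in $T$. Let $\Gamma:=11/\lambda^2$ if $K=2$, and $\Gamma:=5$ if $K\geq3$.

\begin{theorem}[Transfer Inequality]\label{thm:transfer}
For all priors, horizons and teachers, and every measurable $f(M,D)\in[0,1]$, it holds that
\[
\E_{\sQ}[f]\leq\Gamma\cdot\left(\E_{\sP}[f]\right)^{\kappa/23},
\]
where $\kappa$ is defined in Eqn.~\eqref{eqn:kappa}.
\end{theorem}

\subsection{Constructing Hard Teachers}
All lower bounds use one matrix game, so $H=1$. Both players have actions $\{0,0',1\}$, with $\bit(0)=\bit(0')=0$ and $\bit(1)=1$. The reward is
\begin{equation}\label{eqn:game}
r(a,b)=\frac{1+\bit(a)-\bit(b)}{2},\qquad\text{so that}\qquad \Gap=1-\frac{\hat\mu(1)+\hat\nu(1)}{2}.
\end{equation}
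Action $1$ is strictly dominant for both players. The reward reveals the opponent's bit, but does not distinguish $0$ from $0'$. A \textit{warm-up} prescribes the behavior of the $K$ teachers for a fixed number of initial episodes.

\begin{theorem}[Amplification]\label{thm:amplify}
For every $K\geq2$ there are $c_K,C_K>0$ such that the following holds. For all $\lambda,\delta\in(0,1/2]$, there are a warm-up of at most $C_K\log(1/\delta)$ episodes and events $E_+,E_-$, each determined by that player's warm-up history, such that:
\begin{enumerate}
\item[(i)] in every $3\times3$ game and against every opponent, every teacher triggers its own event with probability at most $\delta$;
\item[(ii)] if $\Lambda$ is the point mass on game~\eqref{eqn:game}, then $\sQ(E_+\cap E_-)\geq c_K\delta^{C_K\kappa}$.
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch.} For $K\geq3$, each player first makes a hidden choice between an active and a passive mode. When both predictors are active, each believes that the other is probably passive. Passive teachers tend to quit the warm-up at times that depend on their identity. Each predictor therefore reads the opponent's failure to quit as evidence, and this evidence keeps rotating its belief about which teacher it is. It settles on one teacher only after $K-1$ nested accidents, each of probability $O(\lambda)$. So $n$ rotations survive with probability $e^{-O(n\lambda^{K-1})}$ under $\sQ$, while any real teacher produces them with probability at most $e^{-n}$.

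The mistaken belief lasts because active histories lose likelihood faster than passive ones. In the construction, the two rates are roughly proportional to $2(K-1)$ and $3$, which is where the third teacher is needed. The full proof is in Appendix~\ref{app:construction}.

\subsection{The Overall ICGP Capability}
Theorem~\ref{thm:transfer} leads to the following finite-sample guarantee.

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that Assumption~\ref{aspt:real} holds and that $\sP(\Gap>\varepsilon_0)\leq\delta$. With probability at least $1-\delta'$ over the pre-training data,
\[
\hQ(\Gap>\varepsilon_0)\leq38\,\Gamma\left(\delta+\frac{12\log(4\gN/\delta')}{N}\right)^{\kappa/23}.
\]
\end{theorem}

Neither term in the parentheses admits a better exponent, even for very good teachers. The max-player's regret in a matrix game is $\max_a\sum_t(r(a,b^t)-r^t)$, and the min-player's regret is defined symmetrically. Call a teacher \textit{$\delta$-reliable} if its regret is at most $C_0\sqrt G\log(2/\delta)$ with probability at least $1-\delta$, in either role, in every $3\times3$ game, and against every opponent. Here $C_0$ is a sufficiently large absolute constant. The Nash gap is the sum of the two regrets divided by $G$, so any two such teachers reach gap $O(\log(2/\delta)/\sqrt G)$ with probability at least $1-2\delta$.

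\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Lambda$ be the point mass on game~\eqref{eqn:game}. For every $K\geq2$ there are $c_K,C_K>0$ such that the following holds for all $\lambda\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1/2]$ and $G\geq C_K\log^2(1/\delta)$. There are $K$ $\delta$-reliable teachers whose exact predictors satisfy
\[
\sQ(\Gap\geq1/2)\geq c_K\delta^{C_K\kappa}.
\]
\item[(b)] Let $N\geq2$ and $G\geq C_K\log^2N$. There are $K$ teachers that are $\delta$-reliable for every $\delta$, and classes $\Theta_\pm$ of three models each that satisfy Assumption~\ref{aspt:real}, with the following property. With probability at least $1/2$ over the data, every pair of likelihood maximizers satisfies
\[
\hQ(\Gap\geq1/2)\geq c_KN^{-C_K\kappa}.
\]
\end{enumerate}
\end{theorem}

Part (b) needs only a polylogarithmic horizon. For small $\lambda$, it therefore rules out any bound of the form $\mathrm{poly}(T)\sqrt{\log\gN/N}$ on the failure probability. For $K\geq3$, the expected Nash gap can remain bounded below by a constant until $N=\exp(\Omega(\lambda^{-(K-1)}))$, however large $G$ is. Part (a) concerns the population optimum itself, so neither more data nor a larger model removes that loss.

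\section{Centralized Learning}
We compare with two settings in which the models observe the joint history, including both players' past actions.

\begin{proposition}\label{prop:central}
The following holds for all priors, horizons and teachers.
\begin{enumerate}
\item[(a)] If one model predicts the action pair from the joint history, then $\sQ=\sP$. The bound of Theorem~\ref{thm:upper} becomes $O(\delta+\log(4\gN/\delta')/N)$.
\item[(b)] If two models each predict one action from the joint history and sample independently, then Theorems~\ref{thm:transfer} and~\ref{thm:upper} hold with $\Gamma=3$ and with exponent $1/(16K^2\log(2K/\lambda))$ in place of $\kappa/23$.
\end{enumerate}
\end{proposition}

Thus, for fixed $K$, sampling separately costs at most a factor $\log(1/\lambda)$ in the exponent. The factor $\lambda^{K-1}$ is the price of hidden actions.

\section{Conclusions}
This work determined the rate of decentralized maximum-likelihood pre-training on data pooled from several game-playing algorithms. Any positive fraction of cross-play gives a guarantee whose exponent is independent of the horizon. That exponent is of order $1/\log(1/\lambda)$ with two teachers and $\lambda^{K-1}$ with $K\geq3$, and both orders are tight. How the teachers are paired thus matters even when every possible pairing solves the game.

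\appendix

\section{An Overview of the Appendix}
Appendix~\ref{app:discussion} covers related works and limitations. Theorems~\ref{thm:transfer} and~\ref{thm:amplify} are proved in Appendices~\ref{app:transfer} and~\ref{app:construction}. Appendix~\ref{app:overall} derives Theorems~\ref{thm:upper} and~\ref{thm:lower} from them, and Appendix~\ref{app:central} proves Proposition~\ref{prop:central}.

\section{Additional Discussions}\label{app:discussion}
\subsection{Related Works}\label{subapp:related}
\textbf{Supervised Pre-training.} The closest work is \citet{shi}, from which the setting and the question are taken. Its decentralized analysis uses the fact that running the exact predictors reproduces the data distribution. So does the horizon-free analysis of realizable behavior cloning by \citet{foster}. This is the property that pooling breaks. \citet{lin} allow a mismatch at the price of a distribution ratio, whereas Theorem~\ref{thm:transfer} needs no assumption on that ratio.

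\textbf{Confounded Imitation.} The idea that a sequence model can mistake its own actions for evidence about a latent variable is developed by \citet{ortega}; see also \citet{swamy}. There, the expert has privileged information about the task. Our teachers have none, and the only confounder is their pairing. The contribution here is to bound the resulting damage and to identify its order.

\textbf{Multi-agent Imitation.} \citet{tang}, \citet{freihaut} and \citet{bergerault} study the exploitability of policies cloned from equilibrium play, where a central obstacle is that a deviating player can reach states that the data do not cover. Our lower bound has one state and no deviating player.

\textbf{Techniques.} The potential functions follow the Bellman function method of \citet{burkholder}, applied to beliefs that move alternately, as in the bi-martingales of \citet{ah}. The construction uses the belief splitting of \citet{am}. The behavioral form of a mixture of teachers is due to \citet{kuhn}. The likelihood analysis in Appendix~\ref{subapp:upper} is standard \citep{zhang,foster}, and the stopping argument in Appendix~\ref{app:central} follows \citet{jn}.

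\subsection{Limitations and Future Works}
$\bullet$ \textit{Scope of the lower bounds.} They concern maximum-likelihood pre-training with worst-case teachers. They do not say that pooling standard algorithms behaves this badly, or that other training schemes must fail. Theorem~\ref{thm:lower}(b) uses an abstract finite class, so it limits guarantees that rest on realizability and covering numbers.

$\bullet$ \textit{Scope of the upper bounds.} Realizability of the exact predictors is assumed, and the size of a transformer that realizes them is not studied. The constants $c_K,C_K$ are not optimized, and the exponent for a general pairing matrix $\rho$ remains open.

\section{Proofs for the Transfer Inequality}\label{app:transfer}
\subsection{The Structure of the Exact Predictors}
We take the max-player's view. Let $x$ be the probability vector with $x_k$ proportional to the product of the probabilities that teacher $k$ assigns to her past actions. Let $y_l$ be the $\sP_\times$-probability, given her history, that the opponent's teacher is $l$. The likelihood of her history factors into a term depending on $k$ and a term depending on $l$. Hence
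\[
\sP(k,l\,|\,\text{her history})\propto\rho_{kl}\,x_k\,y_l.
\]
Her own action changes only $x$. An observation, meaning a reward and the next state, changes only $y$.

Let $p_k$ be the current action distribution of teacher $k$, and put $\bar p:=\sum_kx_kp_k$. Let $x^a$ be the value of $x$ after action $a$, so that $\sum_a\bar p(a)x^a=x$. Define $\ell_l(x):=K\sum_kx_k\rho_{kl}=\lambda/K+(1-\lambda)x_l$. Then
\begin{equation}\label{eqn:ratio}
\frac{\sigma_+(a)}{\bar p(a)}=\frac{\sum_ly_l\,\ell_l(x^a)}{\sum_ly_l\,\ell_l(x)}.
\end{equation}
Let $Z_+$ be the running product of these ratios along her actions, and define $Z_-$ likewise. Under $\sP_\times$, given $M$ and the joint history, the two players sample independently from their respective $\bar p$. Therefore $d\sQ/d\sP_\times=Z_+Z_-$.

\subsection{Proof of Theorem~\ref{thm:transfer} for $K\geq3$}
Define
\[
\gamma:=\frac{\lambda^{K-1}}{22},\qquad\epsilon:=\frac{(\lambda/K)^{K-1}}{4},\qquad\Pi:=\prod\nolimits_j\ell_j,\qquad g:=\Pi^{-\gamma}\left(1-\frac{\epsilon}{\Pi}\right).
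\]
The function $\Pi$ is log-concave, so its minimum over the simplex is attained at a vertex. This gives $2\epsilon\leq\Pi\leq1$. Moreover,
\[
22\gamma\log\frac1{2\epsilon}\leq\frac1e+\frac{(K-1)\log K+\log2}{2^{K-1}}\leq1.1.
\]
Hence $1/2\leq g\leq1.06$.

We claim that $\ell_l^{1+\gamma}g$ is concave on the simplex for every $l$. With $\Pi_l:=\prod_{j\neq l}\ell_j$,
\[
\ell_l^{1+\gamma}g=\ell_l\Pi_l^{-\gamma}-\epsilon\,\Pi_l^{-1-\gamma}.
\]
Differentiate along a line in the simplex, and put $S:=\sum_{j\neq l}\ell_j'/\ell_j$ and $V:=\sum_{j\neq l}(\ell_j'/\ell_j)^2$. Since $\sum_j\ell_j=1$, the Cauchy--Schwarz inequality gives $(\ell_l')^2\leq V$. Thus
\begin{align*}
(\ell_l\Pi_l^{-\gamma})''&=\Pi_l^{-\gamma}\left[\ell_l(\gamma^2S^2+\gamma V)-2\gamma\ell_l'S\right]\leq2\gamma\,\Pi_l^{-\gamma}(S^2+V),\\
(\Pi_l^{-1-\gamma})''&=\Pi_l^{-1-\gamma}\left[(1+\gamma)^2S^2+(1+\gamma)V\right]\geq\Pi_l^{-1-\gamma}(S^2+V).
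\end{align*}
By the AM--GM inequality, $\epsilon/\Pi_l\geq\epsilon(K-1)^{K-1}\geq\lambda^{K-1}/(4e)\geq2\gamma$. This proves the claim.

The right side of Eqn.~\eqref{eqn:ratio} is a convex combination of the ratios $\ell_l(x^a)/\ell_l(x)$, with weights that do not depend on $a$. Convexity of $t\mapsto t^{1+\gamma}$ and the claim therefore give
\[
\sum\nolimits_a\bar p(a)\left(\frac{\sigma_+(a)}{\bar p(a)}\right)^{1+\gamma}g(x^a)\leq g(x).
\]
The same holds for the min-player. By conditional independence of the two actions, $(Z_+Z_-)^{1+\gamma}g(x_+)g(x_-)$ is a $\sP_\times$-supermartingale. It follows that $\E_{\sP_\times}[(Z_+Z_-)^{1+\gamma}]\leq(2\cdot1.06)^2\leq4.5$. H\"older's inequality and $\sP\geq\lambda\sP_\times$ yield
\[
\E_\sQ[f]\leq4.5\left(\E_\sP[f]/\lambda\right)^{\gamma/(1+\gamma)}.
\]
Finally, $\lambda^{-\gamma}\leq1.02$ and $\gamma/(1+\gamma)\geq\lambda^{K-1}/23$. \qed

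\subsection{Proof of Theorem~\ref{thm:transfer} for $K=2$}
Let $L:=\log(2/\lambda)>1$ and $u:=\rho y$, and define
\[
\alpha:=\tfrac12\log\frac{x_1}{x_2},\qquad\beta:=\tfrac12\log\frac{u_1}{u_2},\qquad\varphi:=\alpha+\beta,\qquad m:=\tanh\varphi.
\]
Since $u_1/u_2\in[\omega,1/\omega]$, we have $|\beta|\leq L/2$. The quantity $m$ is the posterior probability of $k=1$ minus that of $k=2$. It is thus a $\sP$-martingale in the max-player's filtration, with actions and observations counted as separate steps. If an action makes $x_1x_2=0$, we stop there, since $Z_+$ never changes again.

Let $W_+$ be the running product of $\cosh\varphi_{\rm before}/\cosh\varphi_{\rm after}$ over the observation steps. Put
\[
\psi:=1+\tanh\alpha\tanh\beta=\frac{\cosh\varphi}{\cosh\alpha\cosh\beta}.
\]
By Eqn.~\eqref{eqn:ratio}, an action multiplies $Z_+$ and $\psi$ by the same factor, and it leaves $W_+$ and $\beta$ unchanged. An observation leaves both $Z_+$ and $\psi W_+\cosh\beta$ unchanged. Hence
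\begin{equation}\label{eqn:ZW}
Z_+=\psi W_+\cosh\beta\leq2\sqrt{2/\lambda}\;W_+.
\end{equation}

Let $p:=2+1/(5L)$ and $C:=1+m\beta/(4L)\in[3/4,5/4]$. We claim that $W_+^pC$ is a $\sP$-supermartingale. At an action step this is clear, because $C$ is affine in $m$. At an observation step $\alpha$ is fixed. By Jensen's inequality, it suffices that $F:=C/\cosh^p\varphi$ is concave in $m$ on the interval where $|\varphi-\alpha|\leq L$. The sign of $d^2F/dm^2$ is that of $F_{\varphi\varphi}+2mF_\varphi$. With $v:=1-m^2$, we have $C_\varphi=(m+\beta v)/(4L)$ and $C_{\varphi\varphi}=v(1-m\beta)/(2L)$, so
\begin{align*}
\cosh^p\varphi\,(F_{\varphi\varphi}+2mF_\varphi)&=C_{\varphi\varphi}-2(p-1)mC_\varphi+\left(p(p-2)m^2-pv\right)C\\
&=v\left[\frac1{2L}-p-\frac{3pm\beta}{4L}\right]+m^2\left[p(p-2)C-\frac{p-1}{2L}\right].
\end{align*}
The first bracket is at most $1/2-p/4\leq0$. The second is at most $p/(4L)-(p-1)/(2L)\leq0$. This proves the claim, and so $\E_\sP[W_+^p]\leq4/3$. The same holds for $W_-$.

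By Eqn.~\eqref{eqn:ZW}, $d\sQ/d\sP\leq Z_+Z_-/\lambda\leq8\lambda^{-2}W_+W_-$. H\"older's inequality with exponents $p$, $p$ and $p/(p-2)$ gives $\E_\sQ[f]\leq11\lambda^{-2}(\E_\sP[f])^{1/(10L+1)}$. Finally, $1/(10L+1)\geq\kappa/23$. \qed

\section{Proofs for Constructing Hard Teachers}\label{app:construction}
\subsection{Proof of Theorem~\ref{thm:amplify} for $K=2$}
Let $n:=\lceil\log(1/\delta)/\log(2/\lambda)\rceil$ and $\eta:=\lambda/2$, so that $\eta/(1-\eta)=\omega$. For $2n$ episodes, teacher $k\in\{1,2\}$ independently plays action $k-1$ with probability $1-\eta$, and action $2-k$ otherwise. Let $E_+$ be the event that the max-player plays $0,1,0,1,\ldots$, and $E_-$ the event that the min-player plays $1,0,1,0,\ldots$. Each teacher triggers its event with probability $(\eta(1-\eta))^n\leq\delta$.

On this path, the posterior of $(k,l)$ returns to $\rho$ after every second episode. The predictors then play $(0,1)$ with probability $1/4$. After that, the pairs $(1,1),(2,2),(1,2),(2,1)$ have weights proportional to $1,1,1,\omega^2$. So $k=2$ and $l=1$ each have posterior probability in $[1/3,1/2]$, and each predictor plays its next required action with probability at least $1/3$. Thus $\sQ(E_+\cap E_-)\geq36^{-n}\geq\delta^{\kappa\log36}/36$. \qed

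\subsection{Proof of Theorem~\ref{thm:amplify} for $K\geq3$}
\subsubsection{An Overview of the Proof}
We may assume that $\omega$ is smaller than a constant $\omega_K\leq1/2$. Otherwise $\kappa\geq\omega_K^{K-1}$, and it suffices that every teacher triggers its event by playing $1$ with probability $\delta$ in one episode. This gives $\sQ(E_+\cap E_-)=\delta^2$.

We first study a one-player \textit{steering process}. Its state is a nonnegative vector $X\in\mathbb R^K$ and a positive vector $Y\in\mathbb R^K$. They will represent the likelihoods of a player's own teacher and of the opponent's teacher. Write $|Y|:=\sum_kY_k$, and define
\[
u_k(Y):=(1-\omega)Y_k+\omega|Y|,\qquad\langle X,Y\rangle:=\sum\nolimits_kX_ku_k(Y)=\frac1{\rho_{11}}\sum\nolimits_{k,l}\rho_{kl}X_kY_l.
\]
A strategy may abort, or make one of two moves.
\begin{itemize}
\item A \textit{tilt} replaces $Y$ by a positive vector $Y'\leq Y$.
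\item A \textit{split} writes $X=X'+X''$ with nonnegative parts. The process moves to $X'$ with probability $\langle X',Y\rangle/\langle X,Y\rangle$, and to $X''$ otherwise. A split with a zero part is skipped.
\end{itemize}
A strategy defines a tree, and $z$ denotes the probability of reaching a node. Transition probabilities are invariant under rescaling $X$ or $Y$, and under relabeling the teachers.

Steps 1--3 build a strategy that makes $X$ decay quickly and rarely aborts. Step 4 makes two exact predictors follow it.

One kind of split is used throughout. Given a positive target $X^*$ and a proper subset $U\subset[K]$, let $X^*[t]$ be $X^*$ with its coordinates in $U$ multiplied by $t$. For $1\leq t\leq t'$ with $t'>1$, the split $(t\to t')$ is
\[
X^*[t]=\frac{t-1}{t'-1}X^*[t']+\frac{t'-t}{t'-1}X^*.
\]
It either \textit{goes up} to a multiple of $X^*[t']$, or \textit{arrives} at a multiple of $X^*$. We have
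\begin{equation}\label{eqn:up}
\Pr(\text{up})\leq\frac t{t'}\cdot\frac{1+ot'}{1+ot},\qquad\text{where}\quad o:=\frac{\sum_{k\in U}X_k^*u_k(Y)}{\sum_{k\notin U}X_k^*u_k(Y)}.
\end{equation}

\subsubsection{Step 1: A Nested Repair Procedure}
A \textit{full tilt toward $l$} sets $Y_l$ to the current value of $\min Y$, and every other coordinate to $\omega$ times that value. It multiplies $\min Y$ by $\omega$, and afterwards $u_k/u_l\leq2K\omega$ for all $k\neq l$. Call a set \textit{$R$-high in $X$} if each of its coordinates is at least $\max X/R$.

\begin{lemma}\label{lem:repair}
Let $1\leq m\leq K-1$, $|U|=m$ and $R\geq1$. Each of the following can be done using only full tilts and splits, in $O(1)$ expected moves. The constants depend only on $K$ and $R$.
\begin{itemize}
\item[$(\mathrm H_m)$] If $X$ is positive and $U$ is $R$-high in $X$, halve the coordinates in $U$ relative to the others, aborting with probability $O(\omega^{m-1})$.
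\item[$(\mathrm T_m)$] If $l\notin U$, the set $U\cup\{l\}$ is $R$-high in $X^*$, and $1\leq t\leq1/\omega$, go from $X^*[t]$ to a multiple of $X^*$, aborting with probability $O(t\omega^m)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $m$, for all $R$ at once. For $(\mathrm H_1)$, split off half of the coordinate and abort on that branch.

Assume $(\mathrm H_m)$. To obtain $(\mathrm T_m)$, make a full tilt toward $l$, so that $o\leq C\omega$ with $C:=2K^2R$. Then make the split $(t\to1/\omega)$. If it goes up, apply $(\mathrm H_m)$ to $U$, which is $R$-high in $X^*[1/\omega]$, and repeat with $t=1/(2\omega)$. By Eqn.~\eqref{eqn:up}, the first split goes up with probability at most $(1+C)t\omega$. Each later one goes up with probability at most $(1+C)/(2+C)$. So the expected number of calls to $(\mathrm H_m)$ is $O(t\omega)$, which gives both bounds.

Assume $(\mathrm T_m)$, and let $|U|=m+1$. For each $l\in U$ in turn, multiply the coordinates in $U\setminus\{l\}$ by $2^{-1/m}$ relative to the others, using $(\mathrm T_m)$ with $t=2^{1/m}$. The set $U$ is $2R$-high in every target, and each of its coordinates is reduced $m$ times. This proves $(\mathrm H_{m+1})$.
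\end{proof}

\subsubsection{Step 2: One Round}
Full tilts make $Y$ decay too quickly, so a round first tries milder ones. Fix an absolute constant $q\leq1/16$ with $2e^6\sum_{j\geq1}jq^j\leq1/128$, and take $\omega_K\leq q^{2K}$. A round starts from
\[
X_k^0:=q^{2(K-k)},\qquad Y_k^0:=q^{3(k-1)}.
\]
Let $U:=\{2,\ldots,K\}$. Let $X^*$ be $X^0$ with the coordinates in $U$ multiplied by $q^{2K}$, and let $Y^*$ be $Y^0$ with its first coordinate multiplied by $q^{3K}$. When the coordinates of $X^*$ and $Y^*$ are listed in the order $(2,\ldots,K,1)$, they become
\begin{equation}\label{eqn:rotate}
q^{2(K-1)}X^0\qquad\text{and}\qquad q^3Y^0.
\end{equation}
So a round that ends at multiples of $X^*$ and $Y^*$ can be repeated after relabeling.

Put $t_j:=q^{-2K-j}$, so that $X^0=X^*[t_0]$. Let $J\geq0$ be the largest index with $t_J\leq1/\omega$. The round begins at stage $0$.
\begin{itemize}
\item At stage $j<J$, tilt $Y$ to $Y^0$ with the coordinates in $U$ multiplied by $q^{2j}$. Make the split $(t_j\to t_{j+1})$. If it goes up, continue to stage $j+1$. If it arrives, set $\xi:=2j$.
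\item At stage $J$, apply $(\mathrm T_{K-1})$ with $l=1$ and $R=q^{-2K}$. If this takes $m$ moves, set $\xi:=3K+2J+m\log_q\omega$.
\end{itemize}
On arrival, $Y\geq q^\xi Y^*$ in both cases. The round ends with a tilt to $q^\xi Y^*$, and it has then used at most $\xi+3$ moves.

At stage $j<J$, we have $u_1\geq1$, and $u_k\leq q^{3(k-1)+2j}+2\omega$ for $k\geq2$. So the quantity $o=o_j$ in Eqn.~\eqref{eqn:up} satisfies
\[
o_jt_0\leq\sum\nolimits_{k\geq2}q^{-2(k-1)}\left(q^{3(k-1)+2j}+2\omega\right)\leq2q^{1+2j}+\omega t_0.
\]
Hence $o_jt_{j+1}\leq2q^j+\omega t_{j+1}$, and these bounds sum to at most $6$ over $j<J$. Stage $j$ goes up with probability at most $q(1+o_jt_{j+1})$. Therefore each stage $j\leq J$ is reached with probability at most $e^6q^j$.

From now on, constants may depend on $K$. Since $q^J=O(\omega)$, Lemma~\ref{lem:repair} shows that a round aborts with probability
\[
p=O(\omega)\cdot O(\omega^{K-2})=O(\omega^{K-1}).
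\]
Also, $\E[\xi]\leq1/128+O(\omega\log(1/\omega))$. We take $\omega_K$ small enough that $p\leq1/2$ and $\E[\xi]\leq1/64$.

\subsubsection{Step 3: Many Rounds}
Each node is assigned to the round of the move that created it, and the root to round $1$.

\begin{lemma}\label{lem:tree}
There is $c_0=c_0(K)\in(0,1)$ such that, for every $n\geq1$, there is a steering tree with root $(X^0,Y^0)$ and depth at most $4n$, whose leaves are marked complete or dead, with the following properties.
\begin{enumerate}
\item[(i)] The complete leaves end round $n$ and have total probability at least $(1-p)^n/2$.
\item[(ii)] The sum of $|X|$ over the complete leaves is at most $e^{-n}$.
\item[(iii)] If the rounds of nodes $v$ and $v'$ differ by at most one, then $c_0X(v)\leq z(v)Y(v')$ coordinatewise.
\end{enumerate}
\end{lemma}
\begin{proof}
Run $n$ rounds. Splits conserve the sum of the $X$-vectors, and $X_1^*=X_1^0$. So the multiples of $X^*$ at the arrivals of one round sum to at most $X^*$. By Eqn.~\eqref{eqn:rotate}, the sum of $|X|$ over the nodes that end round $i$ is at most
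\begin{equation}\label{eqn:mass}
|X^0|\,q^{2(K-1)i}\leq2q^{4i}.
\end{equation}
This is where $K\geq3$ is used.

Call a path \textit{good} if it finishes all $n$ rounds and, for every $i\leq n$,
\[
\xi_1+\cdots+\xi_i\leq i/8,\qquad\text{and}\qquad|X|/z\leq8q^{-4}q^{7i/2}\text{ at all its nodes of round }i.
\]
Condition on finishing, which has probability $(1-p)^n$. The $\xi_i$ are then i.i.d.\ with mean at most $1/32$. Their running averages form a reverse martingale, so by Doob's inequality the first condition fails with probability at most $1/4$.

For the second condition, sum $z$ over the first violating nodes of round $i$. Their total $|X|$ is at most $2q^{4(i-1)}$ by Eqn.~\eqref{eqn:mass}. So their total probability is at most $q^{i/2}/4\leq4^{-i}/4$. Conditioning on finishing multiplies this by at most $(1-p)^{-i}\leq2^i$, and the sum over $i$ is then at most $1/4$. Hence good paths have probability at least $(1-p)^n/2$.

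Keep the nodes on good paths and their children. Mark the ends of good paths complete and all other leaves dead. A good path has at most $3n+n/8$ moves. This proves the depth bound and (i), while (ii) follows from Eqn.~\eqref{eqn:mass}.

For (iii), Eqn.~\eqref{eqn:rotate} and the monotonicity of $Y$ show that every kept node of round $i$ satisfies
\[
\min Y\geq q^{3(K-1)}q^{25i/8},\qquad\max Y\leq q^{3(i-1)}.
\]
If $(X',z')$ is a child of a split at a node $(X,Y,z)$ of round $i$ on a good path, then
\[
\frac{X_k'}{z'}=\frac{X_k'\langle X,Y\rangle}{z\langle X',Y\rangle}\leq\frac{\langle X,Y\rangle}{z\,u_k(Y)}\leq\frac{|X|}z\cdot\frac{\max Y}{\min Y}\leq8q^{-3K-4}q^{27i/8}.
\]
Nodes on good paths satisfy the last bound by definition. So (iii) holds with $c_0:=q^{6K+8}/8$.
\end{proof}

\subsubsection{Step 4: From the Tree to the Teachers}
Let $n:=\lceil\log(1/\delta)\rceil$. The players track two copies of the tree, with current nodes $v_+$ and $v_-$. The copies take turns performing a whole round, one move per episode. Their rounds thus differ by at most one. Define
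\[
A^+:=c_0X(v_+),\qquad I^+:=z(v_+)Y(v_-)-c_0X(v_+),
\]
and define $A^-,I^-$ by exchanging the signs. These vectors are nonnegative by Lemma~\ref{lem:tree}(iii). The teachers follow the script below, with the moves of copy $-$ defined symmetrically.
\begin{itemize}
\item \textit{First episode.} Both copies are at the root. Teacher $k$ plays $0$ and becomes \textit{active} with probability $A_k^\pm$. It plays $0'$ and becomes \textit{passive} with probability $I_k^\pm$. Otherwise it quits by playing $1$. This is valid because $A_k^\pm+I_k^\pm=Y_k^0\leq1$.
\item \textit{A split in copy $+$.} The min-player plays $0$, and the max-player names a child by playing $0$ or $1$. Teacher $k$ picks a child with probability $A_k^+(\text{after})/A_k^+(\text{before})$ if active, and $I_k^+(\text{after})/I_k^+(\text{before})$ if passive. These sum to one, because $X$ and $z$ are additive over children.
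\item \textit{A tilt in copy $+$.} The max-player plays $0$, and the min-player plays $0$ to continue or $1$ to quit. An active teacher continues. A passive teacher $l$ continues with probability $I_l^-(\text{after})/I_l^-(\text{before})$. This is at most one, because tilts decrease $Y$.
\end{itemize}
A zero denominator occurs only at histories that the teacher never reaches, and its behavior there is arbitrary. The script stops at a quit, at a dead leaf, or when both copies are complete. It is padded with action $0$ to $8n+1$ episodes. Each player reads the opponent's bit from the reward in game~\eqref{eqn:game}. In other games, any fixed extension of this decoding rule is used.

Let $E_+$ be the event that the max-player is active and copy $+$ reaches a complete leaf, and define $E_-$ likewise. In any game and against any opponent, teacher $k$ is active and reaches a given leaf $v$ with probability at most $c_0X_k(v)$. Lemma~\ref{lem:tree}(ii) gives part (i) of the theorem.

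Now consider game~\eqref{eqn:game}, and fix the public bits so far, with the script still running. Each player has two possible histories, one active and one passive. By telescoping, the product of teacher $k$'s action probabilities is $A_k^\pm$ on the first and $I_k^\pm$ on the second. An active max-player does not see the opponent's mode, so her posterior under $\sP$ is proportional to
\[
\rho_{kl}\,A_k^+\,(A_l^-+I_l^-)=c_0\,z(v_-)\cdot\rho_{kl}\,X_k(v_+)\,Y_l(v_+).
\]
Consequently, once active, $\sigma_+$ never quits, and it names the child $X'$ with probability $\langle X',Y\rangle/\langle X,Y\rangle$. These are exactly the steering probabilities. The same holds for $\sigma_-$. The predictors become active independently, each with probability $c_0|X^0|/K\geq c_0/K$. By Lemma~\ref{lem:tree}(i),
\[
\sQ(E_+\cap E_-)\geq\left(\frac{c_0}{2K}\right)^2(1-p)^{2n}\geq\left(\frac{c_0}{2K}\right)^2e^{-4pn}.
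\]
Since $p=O(\lambda^{K-1})$ and $p\leq1/2$, this is at least $c_K\delta^{C_K\kappa}$. \qed

\section{Proofs for the Decentralized Overall Performance}\label{app:overall}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{subapp:upper}
\textbf{Step 1: Estimation under $\sP$.} For a model $\theta\in\Theta_+$, define along a trajectory
\[
R_\theta:=\prod\nolimits_t\frac{\Alg_\theta(a^t|h_+^t)}{\sigma_+(a^t|h_+^t)},\qquad\Phi_\theta:=\prod\nolimits_t\sum\nolimits_a\sqrt{\Alg_\theta(a|h_+^t)\,\sigma_+(a|h_+^t)}\in[0,1].
\]
Successive conditioning gives $\E_\sP[\sqrt{R_\theta}/\Phi_\theta]\leq1$, with $0/0:=0$. Hence $\E_\sP[\sqrt{R_\theta}\,e^{1-\Phi_\theta}]\leq1$. Also, $\E[e^{-W}]\leq e^{-\E[W]/2}$ for any $W\in[0,1]$. Put $\iota:=\log(4\gN/\delta')$. By Markov's inequality and a union bound, with probability at least $1-\delta'/2$, every $\theta$ in the cover satisfies
\[
\sum_i(1-\Phi_{\theta,i})\leq\iota-\frac12\sum_i\log R_{\theta,i},\qquad\frac N2\,\E_\sP[1-\Phi_\theta]\leq\iota+\sum_i(1-\Phi_{\theta,i}).
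\]
For the member $\theta$ that covers $\widehat\theta_+$, realizability gives $\sum_i\log R_{\theta,i}\geq-1$. Moreover, $\Phi_{\widehat\theta_+}\geq\Phi_\theta-1/(2N)$. So $\E_\sP[1-\Phi_{\widehat\theta_+}]\leq6\iota/N$. The same argument applies to the min-player. With probability at least $1-\delta'$, the product $\Phi:=\Phi_{\widehat\theta_+}\Phi_{\widehat\theta_-}$ thus satisfies $\E_\sP[1-\Phi]\leq12\iota/N$.

\textbf{Step 2: From $\sQ$ to $\hQ$.} The factor of $\Phi$ at time $t$ is determined before the actions at time $t$. Let $\tau$ be the first time that the running product is below $1/2$, and let $F:=\{\tau\leq T\}=\{\Phi<1/2\}$. Let $\Phi'\geq1/2$ be the product over $t<\tau$. Let $\sQ'$ be the law that uses the trained models before $\tau$ and the exact predictors from $\tau$ on.

The measure $\sqrt{d\sQ\,d\sQ'}/\Phi'$ has total mass one, since it normalizes the geometric mean of the two action distributions at every step. Put $w:=1/\Phi'-1\leq\min\{1,2(1-\Phi)\}$ and $\Delta^2:=\int(\sqrt{d\sQ}-\sqrt{d\sQ'})^2$. Then
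\[
\Delta^2=2\int w\sqrt{d\sQ\,d\sQ'}\leq2\E_\sQ[w]+2\Delta\sqrt{\E_\sQ[w^2]}\leq4\E_\sQ[w]+\Delta^2/2.
\]
Hence $\Delta^2\leq16\E_\sQ[1-\Phi]$. The laws $\hQ$ and $\sQ'$ agree outside $F$, and $\sQ(F)\leq2\E_\sQ[1-\Phi]$. So every event $E$ satisfies
\[
\hQ(E)\leq\sQ'(E\cup F)\leq2\sQ(E\cup F)+2\Delta^2\leq2\sQ(E)+36\,\E_\sQ[1-\Phi].
\]
Take $E=\{\Gap>\varepsilon_0\}$, and apply Theorem~\ref{thm:transfer} to $\mathbf 1_E$ and to $1-\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Theorem 1 of \citet{neu}. For three actions and at most $G$ rounds, EXP3-IX with a tuning independent of $\delta$ has regret $O(\sqrt G\log(2/\delta))$ with probability at least $1-\delta$. This holds for every $\delta\in(0,1)$ and against every adaptive opponent.

Take $C_K$ large enough that each warm-up below lasts at most $\sqrt G\leq G/2$ episodes. It then adds at most $\sqrt G$ to the regret. If both players play $0$ throughout the remaining episodes, Eqn.~\eqref{eqn:game} gives $\Gap\geq1/2$.

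\textbf{Part (a).} Use Theorem~\ref{thm:amplify} with $\delta/2$. After the warm-up, a teacher plays $0$ forever if its event occurred, and starts EXP3-IX otherwise. These teachers are $\delta$-reliable. On $E_+\cap E_-$ all teachers play $0$, so the exact predictors do too. The claim follows from Theorem~\ref{thm:amplify}(ii).

\textbf{Part (b).} Use Theorem~\ref{thm:amplify} with $\delta=1/(4N)$, and let every teacher start EXP3-IX after the warm-up in all cases. These teachers are reliable at every confidence level. To prevent ties in the likelihood, prepend one episode in which every teacher plays $1$ with probability $p_0:=1/\sqrt2$, and $0$ otherwise. Its outcome is ignored afterwards.

Fix a positive $\zeta$ smaller than the distance from $p_0$ to $\{0,1/N,\ldots,1\}$. Each player's class consists of the exact predictor and two variants. The variants use probabilities $p_0+\zeta$ and $p_0-\zeta$ in the extra episode, and they play $0$ forever after the warm-up if the player's event occurred. At all other histories they equal the exact predictor.

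With probability at least $1-2N\delta=1/2$, neither event occurs in any training game. The three likelihoods then differ only in the extra episode. The empirical frequency of label $1$ in that episode lies outside $[p_0-\zeta,p_0+\zeta]$. By strict concavity of the Bernoulli log-likelihood, one variant strictly beats the exact predictor. This is equally true if the labels are fresh samples from the teachers. So both players select a variant.

The variants execute the warm-up exactly as $\sigma_\pm$ do. Therefore
\[
\hQ(\Gap\geq1/2)\geq\sQ(E_+\cap E_-)\geq c_K(4N)^{-C_K\kappa},
\]
and adjusting $c_K$ completes the proof. \qed

\section{Proofs for Centralized Learning}\label{app:central}
Given a joint history $h$, the posterior of $(k,l)$ has the form $w_{kl}\propto\rho_{kl}x_kx_l'$, where $x$ and $x'$ are the two players' action likelihoods. It does not change on further conditioning on $M$. So the joint predictor reproduces $\sP$ by the chain rule. Appendix~\ref{subapp:upper}, applied to one model, then gives Proposition~\ref{prop:central}(a).

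For part (b), $d\sQ/d\sP$ is the final value of the running product $Z$ of the ratios $\sP(a|h)\sP(b|h)/\sP(a,b|h)$. Since $w_{kl'}w_{k'l}\leq\omega^{-2}w_{kl}w_{k'l'}$, each ratio is at most $\omega^{-2}$. The two actions are independent given $k$ and the history. So, conditionally on any starting history, the chain rules for relative entropy and mutual information give
\[
\mathrm{KL}(\sP\,\|\,\sQ)=\sum\nolimits_tI(a^t;b^t|h^t)\leq\sum\nolimits_tI(k;b^t|h^t)\leq\log K.
\]
Let $F$ be the event that $Z$ never exceeds twice its value at that starting history. The maximal inequality for nonnegative martingales gives $\sP(F)\geq1/2$. Data processing gives $\sP(F)\log(1/\sQ(F))\leq\log K+\log2$, so $\sQ(F)\geq1/(4K^2)$.

Restart this argument each time $Z$ more than doubles. Between restarts, $Z$ grows by a factor of at most $B:=2/\omega^2$. Hence $\sQ(Z>B^n)\leq e^{-n/(4K^2)}$, and
\[
\E_\sQ[f]\leq B^n\,\E_\sP[f]+e^{-n/(4K^2)}.
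\]
Take $n=\lfloor\log(1/\E_\sP[f])/(2\log B)\rfloor$ and use $\log B\leq2\log(2K/\lambda)$. This gives
\[
\E_\sQ[f]\leq3\left(\E_\sP[f]\right)^{1/(16K^2\log(2K/\lambda))}.
\]
The finite-sample bound follows as in Appendix~\ref{subapp:upper}. \qed

\end{document}
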